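# Pointwise equivalents and optimal exit estimates for generalized simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study annealing on a fixed finite set, under an arbitrary non-decreasing sequence of inverse temperatures. Reversibility is not required. The transition probabilities are tame functions of the inverse temperature, such as quotients of sums of exponentials, and satisfy irreducibility and aperiodicity conditions which hold for the Metropolis algorithm. We give an equivalent of every transition probability between any two times. Its relative error is exponentially small in the initial inverse temperature, uniformly in the schedule and in the horizon. We obtain the same precision for the probability of leaving a cycle at a given time through a given point. For the chain killed outside an arbitrary domain, we obtain it for all probabilities which are not doubly exponentially small. Finally, for each cycle we determine, up to a constant factor, the worst total variation error of the quasi-stationary approximation of the exit law. These results sharpen and extend the sharp large deviations estimates of Catoni.

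*Key words:* simulated annealing, rare transitions, exit problem, local limit theorem.

**Contents.** Introduction. 1. The model and its time scales. 2. Equivalents for large deviation events. 3. Applications to annealing algorithms. 4. Annealing inside a domain. 5. Proofs of the main estimates. Conclusion. 6. Appendix.

## INTRODUCTION

At low temperature an annealing algorithm moves between attractors by rare jumps. Three questions about these jumps concern us. Can the probability of a given jump at a given time be computed up to a factor tending to one, whatever the cooling schedule? Can this be done without reversibility? How large is the error made by supposing that a chain trapped in an attractor is always in its quasi-stationary state?

The closest earlier result is Theorem 2.25 of Catoni [4]. It treats the Metropolis algorithm, uniformly over non-increasing temperatures, and describes the exit from the cycles of Freidlin and Wentzell [12] with the exact prefactor. It implies in particular the convergence criterion of Hajek [13]. In that theorem the law of the exit time is enclosed between unspecified kernels with controlled tails, and it is identified after summation over sufficiently long windows of time. For an unlikely exit point, the upper bound involves the initial temperature and the lower bound the final one, so the two can be far apart. The exponent of the error is not specified.

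Rough estimates, without exact prefactors, were later obtained by Catoni [5] and, for non-reversible chains, by Trouvé [20]. For non-reversible chains in continuous time, Miclo [16] gave a criterion for the weak convergence of the renormalized exit time and the exit point, and described the limits. Chiang and Chow found equivalents of the law of the chain [8], and of the exit distribution and mean exit time [9], for suitably regular schedules. More is known at constant temperature, from potential theory [3] and from hierarchies of reduced chains [10, 11, 15]. We know of no earlier estimate with a small relative error at each time and for every monotone schedule.

Our answers hold for the finite, possibly non-reversible, models of Definition 1.1 and for all non-decreasing sequences $(\beta_n)$ of inverse temperatures, started at a time $m$ with $\beta_{m+1}$ large enough.

1. For all $n\ge m$ and all states $x,z$,
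$$\mathbb P(X_n=z\mid X_m=x)=\bigl(1+O(e^{-\alpha\beta_{m+1}})\bigr)\,\Psi_{m,n}(x,z).$$
Here $\Psi$ is an explicit iterated sum, built from the leading terms of the transition probabilities and from the sums $\sum_k e^{-d\beta_k}$. A similar formula holds for the chain killed outside any domain, with an additional error term which cannot be removed (Theorem 2.3).

2. The probability of leaving a cycle at time $n$ through $y$ has an equivalent with relative error $O(e^{-\alpha\beta_{m+1}})$, for all $n$ and $y$. So does the law of the chain conditioned to stay in the cycle (Theorem 2.4).

3. The quasi-stationary approximation of the exit law of a cycle has total variation error $O(\Gamma(\beta_{m+1}))$, where $\Gamma$ is computed from mean exit times and exit distributions at constant temperature. This order is optimal for every cycle (Theorem 2.4).

Several tools are borrowed. Cutting a trajectory at its last visit to a marked state is central in [4, 12]. The additive approximation in Proposition 4.1 is a time-inhomogeneous form of the expansion of Coderch, Willsky, Sastry and Castañon [10]. We prove it by asymptotic diagonalization, in the tradition of Levinson's theorem [2] and of Kato [14]. Anily and Federgruen [1] already used eventual monotonicity to obtain bounded variation along a schedule. The main new step is the passage from additive to relative errors, in Lemma 4.3 and Section 5.1.

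## 1. THE MODEL AND ITS TIME SCALES

### 1.1. Generalized annealing algorithms

A function $f$, defined for large $\beta$, is *tame* if $t\mapsto f(\ln t)$ is definable in the ordered real field expanded by all real power functions. The functions $e^{-v\beta}$, $v\in\mathbb R$, are tame. So is every semialgebraic function of finitely many tame functions. This covers quotients, maxima, eigenvalues and spectral projections.

We use the following theorem of Miller [17], which includes the monotonicity given by o-minimality: *a tame function is eventually monotone, and it is either eventually zero or equivalent to $ae^{-v\beta}$ for some $a\neq0$ and $v\in\mathbb R$.*

**Definition 1.1.** Let $E$ be a set with $N\ge2$ elements. A family $(p_\beta)$ of Markov matrices on $E$ is *admissible* if:

- its entries are tame;
- $p_\beta$ is irreducible for large $\beta$;
- each closed communicating class of $p_\infty=\lim p_\beta$ contains a state $x$ with $p_\infty(x,x)>0$.

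Its *leading part* $\bar p_\beta(x,y)=a(x,y)e^{-\beta V(x,y)}$ is the equivalent of $p_\beta(x,y)$. We put $a(x,y)=0$ for entries which eventually vanish.

*Example.* The model of [4] is the Metropolis family $p_\beta(x,y)=q(x,y)e^{-\beta(U_y-U_x)^+}$, $x\ne y$, where $q$ is symmetric and irreducible and $U$ is not constant. It is admissible. Indeed $U$ is constant on a closed class of $p_\infty$, so some edge leaves the class. This edge goes uphill, and its rejection gives a positive holding probability.

**Definition 1.2.** A *schedule* is a non-decreasing real sequence $(\beta_n)$. Under $\mathbb P_{x,m}$ the chain starts from $X_m=x$, and its step from $n-1$ to $n$ has matrix $p_{\beta_n}$. For $\emptyset\ne D\subset E$, $x,z\in D$ and $n\ge m$, put
$$\tau_D=\inf\{k>m:X_k\notin D\},\qquad G^D_{m,n}(x,z)=\mathbb P_{x,m}(X_n=z,\ \tau_D>n).$$
The *clock of depth $d$* is
$$\theta_d(m,n)=\sum_{k=m+1}^n e^{-d\beta_k},\qquad \theta_\infty=0 .$$
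We write $\mathbb P^\beta_x$ and $\mathbb E_x^\beta$ when $m=0$ and the schedule is constant. The domain $D$ is *connected* if each of its states leads to every other one inside $D$, for large $\beta$.

*Conventions.* The positive constants $\alpha,c,K,\beta_0$, and those implied by $O$ and $\asymp$, depend only on the family $(p_\beta)$. They may change from line to line. All estimates assume $\beta_{m+1}\ge\beta_0$. A factor $K$ in front of $e^{-\alpha\beta_{m+1}}$ or $\theta_{d+\alpha}(m,n)$ can be removed by lowering $\alpha$ and raising $\beta_0$. The norm $\|\cdot\|$ is the supremum norm or the associated operator norm.

A bounded tame function satisfies, for every schedule,
$$\sum_{k>m}|f(\beta_{k+1})-f(\beta_k)|\le|f(\beta_{m+1})-f(\infty)|\le e^{-\alpha\beta_{m+1}}. \tag{1}$$
If it is also non-negative, then $f(\beta')\le2f(\beta)$ for $\beta'\ge\beta\ge\beta_0$.

### 1.2. Time scales of a domain

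Fix $D$. Let $P_\beta$ be the restriction of $p_\beta$ to $D\times D$, and let $L_\beta=P_\beta-I$. Each eigenvalue of $L_\beta$ is eventually zero or equivalent to $\zeta e^{-d\beta}$, with $\zeta\in\mathbb C\setminus\{0\}$ and $d\ge0$. Let $d_1<\dots<d_r$ be the positive exponents which occur, and put $d_0=0$.

Let $Q_j(\beta)$ be the spectral projection for the eigenvalues of exponent $d_j$, and $Q_*(\beta)$ the one for the eigenvalue zero. The projection $Q_0(\beta)$ may vanish. By irreducibility, $Q_*(\beta)=0$ unless $D=E$.

**Proposition 1.3.**

1. *The matrices $Q_j(\beta)$, $Q_*(\beta)$ and $e^{d_j\beta}L_\beta Q_j(\beta)$ have limits $Q_j$, $Q_*$ and $A_j$.*
2. *On the range of $Q_0$, the matrix $P_\infty=I+A_0$ has spectral radius less than one. For $j\ge1$, the eigenvalues of $A_j$ on the range of $Q_j$ have negative real parts.*
3. *The $d_j$, $Q_j$, $Q_*$ and $A_j$ depend only on the leading part.*

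The proof, in Section 4, shows how to compute these objects from sums over forests.

**Definition 1.4.** The *depth* is $H(D)=d_r$ if $D\ne E$, and $H(E)=\infty$. Put
$$\Phi^D_{m,n}=P_\infty^{\,n-m}\exp\Bigl(\sum_{j=1}^r\theta_{d_j}(m,n)A_j\Bigr)
=P_\infty^{\,n-m}Q_0+\sum_{j=1}^re^{\theta_{d_j}(m,n)A_j}Q_j+Q_* . \tag{2}$$
Put also
$$\Pi_j=Q_{j+1}+\dots+Q_r+Q_*,\qquad S_0(t)=P_\infty^t\ \ (t\in\mathbb N),\qquad S_j(t)=e^{tA_j}Q_j+\Pi_j\ \ (j\ge1,\ t\ge0).$$
Finally, let $W=S_r(1)$ if $D\ne E$, and $W=Q_*$ if $D=E$.

Note that $\Phi^D_{m,k}\Phi^D_{k,n}=\Phi^D_{m,n}$. We shall see that $S_j(t)$, $\Pi_j$ and $W$ are substochastic, and that $\max_x\mathbb E^\beta_x\tau_D\asymp e^{\beta H(D)}$ for $D\neq E$. Thus $H$ is the usual depth, and it is non-decreasing for inclusion.

**Definition 1.5.** A communicating class of $W$ is *dominant* if the restriction of $W$ to it has the same spectral radius as $W$. A *pivot* of $D$ is a state $w$ such that $p_\infty(w,w)>0$ and $w$ belongs to a dominant class which cannot be reached, through $W$, from another dominant class.

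**Lemma 1.6.** *A domain $D$ has a pivot if $H(D)>0$, or if $p_\infty(x,x)>0$ for all $x\in D$.*

This lemma is also proved in Section 4.

### 1.3. Cycles

Let $T_z=\inf\{n\ge0:X_n=z\}$. We use the probabilistic description of cycles, as in [6].

**Definition 1.7.** A set $C\subsetneq E$ with $|C|\ge2$ is a *cycle* if
$$\delta(\beta)=\max_{x,z\in C}\mathbb P_x^\beta(\tau_C<T_z)\longrightarrow0 .$$

Singletons are left aside, since their exit law is an explicit product. The other proper cycles of [4] satisfy this definition (see Corollary 3.1).

A cycle is connected. Let $1-\lambda_\beta$ be the Perron eigenvalue of $P_\beta$ on $C$. Let $\nu_\beta$ be the left eigenvector, normalized to be a probability, and $h_\beta$ the right eigenvector with $\nu_\beta h_\beta=1$. For $y\notin C$ put
$$\lambda_\beta(y)=\sum_{x\in C}\nu_\beta(x)p_\beta(x,y),\qquad \Lambda_{m,n}=\prod_{k=m+1}^n(1-\lambda_{\beta_k}).$$
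Then $\sum_y\lambda_\beta(y)=\lambda_\beta$. The *quasi-stationary exit law* gives mass $\Lambda_{m,n-1}\lambda_{\beta_n}(y)$ to $(n,y)$, and mass $\Lambda_{m,\infty}$ to the absence of exit. The Doob transform is the Markov matrix on $C$
$$\hat p_\beta(x,z)=\frac{p_\beta(x,z)h_\beta(z)}{(1-\lambda_\beta)h_\beta(x)} .$$

**Definition 1.8.** With $u_{\beta,y}(x)=\mathbb P^\beta_x(X_{\tau_C}=y)$ and $\operatorname{osc}=\max_C-\min_C$, put
$$\eta(\beta)=\frac{\max_{x\in C}\mathbb E_x^\beta\tau_C}{\min_{x\in C}\mathbb E_x^\beta\tau_C}-1,\qquad
\Gamma(\beta)=\eta(\beta)+\sum_{y\notin C}\operatorname{osc}u_{\beta,y},$$
$$\Gamma_y(\beta)=\operatorname{osc}u_{\beta,y}+\eta(\beta)\|u_{\beta,y}\| .$$

These functions are tame. If $f$ is $u_{\beta,y}$ or the mean exit time, the Markov property at $T_z$ gives $f(x)\ge(1-\delta)f(z)$. Hence
$$\Gamma(\beta)\le K\delta(\beta)\le e^{-\alpha\beta},\qquad \Gamma_y(\beta)\le K\delta(\beta)\|u_{\beta,y}\|. \tag{3}$$

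## 2. EQUIVALENTS FOR LARGE DEVIATION EVENTS

### 2.1. Decomposition of the kernels

Remove pivots from $D$ one at a time, for as long as possible. This gives
$$D=D_\rho\supset D_{\rho-1}\supset\dots\supset D_0,\qquad D_{i-1}=D_i\setminus\{w_i\},$$
where $w_i$ is a pivot of $D_i$. By Lemma 1.6, $D_0$ is empty or has depth zero. We fix one such sequence. It can be chosen from the leading part alone. Give rank $i$ to $w_i$ and rank $0$ to the states of $D_0$.

**Definition 2.1.** A word $z_1\dots z_\ell$ in $D$ is *reduced* if any two occurrences of the same $w_i$ are separated by a letter of higher rank. A *skeleton* from $(x,m)$ to $(z,n)$ consists of:

- a reduced word with $z_1=x$ and $z_\ell=z$;
- a partition of $\{m,\dots,n\}$ into consecutive non-empty intervals $[s_1,t_1],\dots,[s_\ell,t_\ell]$, with $s_l=t_l$ whenever $z_l\in D_0$.

Put $\varphi_{w_i}(s,t)=\Phi^{D_i}_{s,t}(w_i,w_i)$, and $\varphi_v(s,s)=1$ for $v\in D_0$. Define
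$$\Psi^D_{m,n}(x,z)=\sum_{\text{skeletons}}\ \prod_{l=1}^{\ell}\varphi_{z_l}(s_l,t_l)\prod_{l=2}^{\ell}\bar p_{\beta_{s_l}}(z_{l-1},z_l). \tag{4}$$

By induction on the highest rank, a reduced word has fewer than $2^N$ letters of positive rank. Suppose that $p_\infty$ has a positive diagonal. Then $D_0=\emptyset$, and (4) consists of a bounded number of iterated sums of bounded order, however large $n-m$ is.

**Proposition 2.2.** *Each trajectory in $D$ from $(x,m)$ to $(z,n)$ fits exactly one skeleton, in the following sense: for each $l$, $X_{s_l}=X_{t_l}=z_l$, and the rank of $X$ on $[s_l,t_l]$ does not exceed that of $z_l$. The probability of fitting a given skeleton is its term in (4), with $\bar p$ replaced by $p$ and $\Phi^{D_i}$ by $G^{D_i}$.*

*Proof.* The first assertion is clear for a trajectory in $D_0$. Otherwise the letter of highest rank occurs exactly once in a fitting reduced word. It must be the state of highest rank visited, and its interval must run from the first to the last visit to that state. Induction on the two remaining parts of the trajectory gives existence and uniqueness. The second assertion is the Markov property. ∎

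### 2.2. An equivalent in every domain

**Theorem 2.3.** *Let $(p_\beta)$ be admissible. There are $\alpha,\beta_0>0$ such that the following holds for every domain $D$, every schedule, all $n\ge m$ with $\beta_{m+1}\ge\beta_0$, and all $x,z\in D$. The numbers $G=G^D_{m,n}(x,z)$ and $\Psi=\Psi^D_{m,n}(x,z)$ are both zero or both positive. In the second case,*
$$\Bigl|\ln\frac{\Psi}{G}\Bigr|\le e^{-\alpha\beta_{m+1}}\Bigl(1+\ln\frac1G\Bigr). \tag{5}$$
*If $D$ is connected, we also have*
$$\Bigl|\ln\frac{\Psi}{G}\Bigr|\le e^{-\alpha\beta_{m+1}}+\theta_{H(D)+\alpha}(m,n). \tag{6}$$
*In particular, uniformly in $n$ and in the schedule,*
$$\mathbb P_{x,m}(X_n=z)=\bigl(1+O(e^{-\alpha\beta_{m+1}})\bigr)\Psi^E_{m,n}(x,z). \tag{7}$$

*Remarks.*

- By (5), the relative error is exponentially small as soon as $G\ge\exp(-e^{\alpha\beta_{m+1}/2})$.
- No formula depending only on the leading part can dispense with the second terms in (5) and (6). Consider a single state which is left with probability $e^{-\beta}$ in one model and $e^{-\beta}+e^{-2\beta}$ in another. At constant temperature, the logarithms of the two survival probabilities differ by an amount equivalent to $\theta_2(m,n)$, and so to $e^{-\beta}\ln(1/G)$.
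- For $n\ge m+2$, each entry of a generalized transition kernel $M(A,B)$ of [4] is a sum of at most $N^2$ terms $p_{\beta_{m+1}}(i,x)\,G^A_{m+1,n-1}(x,z)\,p_{\beta_n}(z,j)$. The theorem applies to each term.

### 2.3. Leaving a cycle

**Theorem 2.4.** *Let $C$ be a cycle of an admissible family, and let $\tau=\tau_C$. The family $(\hat p_\beta)$ is admissible on $C$, and its leading part is the restriction of $\bar p_\beta$. Let $\hat{\mathbb P}_{x,m}$ be the law of its annealing chain, and let $\hat\Psi$ be its kernel (4) on its whole state space $C$. For every schedule with $\beta_{m+1}\ge\beta_0$, every $x\in C$ and every $y\notin C$, the following hold.*

1. *For every $n\ge m$ and every event $B$ determined by $X_m,\dots,X_n$,*
$$\mathbb P_{x,m}(B,\ \tau>n)=\bigl(1+O(\eta(\beta_{m+1}))\bigr)\,\Lambda_{m,n}\,\hat{\mathbb P}_{x,m}(B). \tag{8}$$

2. *For every $n>m$ and $z\in C$,*
$$\mathbb P_{x,m}(X_n=z\mid\tau>n)=\bigl(1+O(e^{-\alpha\beta_{m+1}})\bigr)\hat\Psi_{m,n}(x,z), \tag{9}$$
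$$\mathbb P_{x,m}(\tau=n,X_\tau=y)=\bigl(1+O(e^{-\alpha\beta_{m+1}})\bigr)\Lambda_{m,n-1}\sum_{v\in C}\hat\Psi_{m,n-1}(x,v)\,\bar p_{\beta_n}(v,y). \tag{10}$$

3. *We have*
$$\sum_{n>m}\bigl|\mathbb P_{x,m}(\tau=n,X_\tau=y)-\Lambda_{m,n-1}\lambda_{\beta_n}(y)\bigr|\le K\,\Gamma_y(\beta_{m+1}). \tag{11}$$
*The total variation distance between the law of $(\tau,X_\tau)$ and the quasi-stationary exit law is at most $K\Gamma(\beta_{m+1})$.*

4. *For each constant schedule $\beta\ge\beta_0$, there are two starting points in $C$ whose laws of $(\tau,X_\tau)$ are at total variation distance at least $c\,\Gamma(\beta)$.*

By parts 3 and 4, the worst error over all starting points and all schedules with $\beta_{m+1}=\beta$ has exactly the order $\Gamma(\beta)$. No approximation independent of the starting point has a smaller order of error.

*Comment.* Theorem 2.25 of [4] consists of five properties $\mathscr P_1,\dots,\mathscr P_5$. The kernels in $\mathscr P_1$ are covered by Theorem 2.3, applied to a cycle with one state removed. The exit kernels in $\mathscr P_2$ and $\mathscr P_5$ are identified by (10) and (11). The conditional law in $\mathscr P_3$ and $\mathscr P_4$ is identified by (9), including at states of very small probability.

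In the survival estimate of [4, Lemma 5.21], each factor of the product carries an error. In (8), which uses the exact eigenvalue, there is a single error factor for all $n$. We also need no divergence assumption on the clocks.

## 3. APPLICATIONS TO ANNEALING ALGORITHMS

For the Metropolis algorithm the rates and the error can be read from the landscape.

**Corollary 3.1.** *Consider the Metropolis family. Let $C\ne E$ be a connected component of a sublevel set of $U$, with $|C|\ge2$. For $y\notin C$ put $q(C,y)=\sum_{x\in C}q(x,y)$, and let*
$$\kappa=\min\{U_y:y\notin C,\ q(C,y)>0\}-\max_CU>0,\qquad
\bar\lambda_\beta(y)=\frac{q(C,y)e^{-\beta U_y}}{\sum_{x\in C}e^{-\beta U_x}} .$$
*Then $C$ is a cycle. For every schedule with $\beta_{m+1}\ge\beta_0$, its exit law is within $Ke^{-\kappa\beta_{m+1}}$, in total variation, of the law with masses*
$$\bar\lambda_{\beta_n}(y)\prod_{k=m+1}^{n-1}\Bigl(1-\sum_{y'\notin C}\bar\lambda_{\beta_k}(y')\Bigr),$$
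*the remaining mass being given to the absence of exit.*

*Proof.* We use a standard capacity bound (see [3]). Let $x\ne z$ be in $C$ and let $T_x^+$ be the return time to $x$. Decomposing into excursions from $x$ gives
$$\mathbb P_x^\beta(\tau<T_z)\le\frac{\mathbb P^\beta_x(\tau<T_x^+)}{\mathbb P^\beta_x(T_z<T_x^+)} .$$
The right side is a ratio of effective conductances, for the edge conductances $q(u,v)e^{-\beta\max(U_u,U_v)}$. The first is at most the total conductance of the edges leaving $C$. The second is at least the conductance of one path from $x$ to $z$ in $C$. Hence $\delta(\beta)\le Ke^{-\kappa\beta}$.

By reversibility, $\nu_\beta$ is proportional to $e^{-\beta U}h_\beta$. By (3) and (23) below, $\lambda_\beta(y)=(1+O(e^{-\kappa\beta}))\bar\lambda_\beta(y)$. Couple the exit laws with these two sets of rates step by step. They separate with probability at most
$$Ke^{-\kappa\beta_{m+1}}\sum_{n>m}\Lambda_{m,n-1}\lambda_{\beta_n}\le Ke^{-\kappa\beta_{m+1}} .$$
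Now apply Theorem 2.4(3) and (3). ∎

**Corollary 3.2.** *Let two admissible families have the same leading part. For every schedule with $\beta_{m+1}$ large enough, their annealing chains satisfy, for all $n\ge m$ and all $x,z$,*
$$\mathbb P_{x,m}(X_n=z)=\bigl(1+O(e^{-\alpha\beta_{m+1}})\bigr)\,\mathbb P'_{x,m}(X_n=z).$$

*Proof.* By Proposition 1.3(3), the same kernel $\Psi^E$ serves in (7) for both families. ∎

For invariant measures, such entrywise stability is classical [18]. Here it holds at every time, however far the chain is from equilibrium.

*Example: sudden cooling.* Take three states $f,v,y$ with
$$p_\beta(f,v)=a_1e^{-V_1\beta},\quad p_\beta(v,f)=a_2e^{-V_2\beta},\quad p_\beta(v,y)=a_3e^{-V_3\beta},\quad p_\beta(y,f)=1,$$
the remaining mass being on the diagonal. Assume $a_i>0$ and $0<V_2<\min(V_1,V_3)$. Then $D=\{f,v\}$ is a cycle of depth $H=V_1+V_3-V_2$.

With $\omega=a_1a_3/a_2$, we find $w_2=f$, $w_1=v$, $\varphi_f=e^{-\omega\theta_H}$ and $\varphi_v=e^{-a_2\theta_{V_2}}$. The only reduced word from $f$ to $v$ is $fv$. Thus, with the error (6), $\mathbb P_{f,m}(\tau_D=n+1)$ is equivalent to
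$$a_1a_3\,e^{-V_3\beta_{n+1}}\sum_{k=m+1}^n\exp\bigl(-\omega\theta_H(m,k-1)-V_1\beta_k-a_2\theta_{V_2}(k,n)\bigr).$$

Suppose the schedule equals $\beta$ up to time $n$, where $e^{V_2\beta}\ll n-m\ll e^{H\beta}$, and then jumps to $\beta'$. The formula gives $\omega e^{-H\beta'}e^{(V_1-V_2)(\beta'-\beta)}$. The quasi-stationary exit law misses the last factor, which is unbounded. So it cannot replace (10) at individual times, even though it is accurate in total variation.

## 4. ANNEALING INSIDE A DOMAIN

In this section $D$ is fixed and is omitted from the notation.

*Proof of Proposition 1.3.* Fix $j$ and put $M_\beta=e^{d_j\beta}L_\beta$. Since $P_\beta$ is substochastic, $\|(\sigma-M_\beta)^{-1}\|\le1/\sigma$ for $\sigma>0$. Let
$$\chi_\beta(\sigma)=\prod_\xi\frac{\sigma-\xi}{\max(1,|\xi|)},$$
where $\xi$ runs over the eigenvalues of $M_\beta$, with multiplicities. Then $\chi_\beta(\sigma)(\sigma-M_\beta)^{-1}$ is a matrix polynomial in $\sigma$ of degree less than $N$. It is bounded on $[1,2]$ uniformly in $\beta$. By interpolation it is uniformly bounded on each compact subset of $\mathbb C$.

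Each $\xi$ tends to $0$, to infinity, or to one of the coefficients $\zeta$ of exponent $d_j$. Surround these $\zeta$ by small fixed circles. On the circles $\chi_\beta$ is bounded away from zero, so the resolvent is bounded. The Cauchy integrals for $Q_j(\beta)$ and $M_\beta Q_j(\beta)$ show that these matrices are bounded. Being tame, they converge. So does $Q_*(\beta)=I-\sum_jQ_j(\beta)$. This proves part 1.

The limit projections annihilate each other and have sum $I$. Hence the tame matrix
$$J_\beta=\sum_jQ_jQ_j(\beta)+Q_*Q_*(\beta)$$
tends to $I$ and satisfies $J_\beta Q_j(\beta)=Q_jJ_\beta$. Since the powers of $P_\beta$ are bounded, $L_\beta Q_*(\beta)=0$. Therefore
$$J_\beta P_\beta J_\beta^{-1}=I+\sum_{j=0}^re^{-d_j\beta}B_j(\beta),\qquad B_j(\beta)=Q_jB_j(\beta)Q_j=A_j+O(e^{-\alpha\beta}). \tag{12}$$
In particular, the eigenvalues of $A_j$ on the range of $Q_j$ are the coefficients $\zeta\neq0$ of exponent $d_j$.

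By Perron–Frobenius theory [19], the eigenvalues of modulus one of a substochastic matrix are roots of unity. They all equal one if its recurrent classes are aperiodic, as is the case for $P_\infty$. This settles $j=0$ in part 2. For $j\ge1$ and $t>0$, any limit point of $P_\beta^{\lfloor te^{d_j\beta}\rfloor}$ is substochastic and has the eigenvalue $e^{t\zeta}$. Thus $\operatorname{Re}\zeta\le0$. Equality would make $e^{t\zeta}$ a root of unity for every $t>0$, which is impossible.

For part 3, take $s=\sigma e^{-d\beta}$ with $\sigma,d>0$, and put $d_{r+1}=\infty$. By (12), $s(s-L_\beta)^{-1}$ tends to $\Pi_j$ if $d_j<d<d_{j+1}$, and to $\sigma(\sigma-A_j)^{-1}\Pi_{j-1}$ if $d=d_j$. These limits and $P_\infty$ determine all the objects in question.

By the all minors matrix tree theorem [7], each entry of $(s-L_\beta)^{-1}$ is a quotient of two sums over forests. Both sums are polynomials with non-negative coefficients in $s$ and the $p_\beta(x,y)$, $x\ne y$. No cancellation is possible, so the limits depend only on the leading part. ∎

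If $D\ne E$, let $g_\beta=(-L_\beta)^{-1}$ be the Green matrix. By (12),
$$\|g_\beta Q_j(\beta)\|\le Ke^{d_j\beta},\qquad e^{-d_r\beta}g_\beta\longrightarrow(-A_r)^{-1}Q_r, \tag{13}$$
the inverse being taken on the range of $Q_r$. Hence $\max_x\mathbb E_x^\beta\tau_D=\|g_\beta\|\asymp e^{\beta H(D)}$, as announced.

**Proposition 4.1.** *Uniformly in the schedule and in $n\ge m$,*
$$\|G_{m,n}-\Phi_{m,n}\|\le e^{-\alpha\beta_{m+1}}, \tag{14}$$
$$\sum_{k>m}e^{-d_j\beta_k}\|G_{m,k-1}Q_j(\beta_k)\|\le K\qquad(0\le j\le r), \tag{15}$$
$$\|G_{m,n}\|\le Ke^{-c\,\theta_{H(D)}(m,n)}\qquad(D\ne E). \tag{16}$$

*Proof.* Write $J_k=J_{\beta_k}$. Let $\tilde G_{m,n}$ be the product of the matrices (12) for $\beta=\beta_{m+1},\dots,\beta_n$, in this order. It is the identity on the range of $Q_*$. Lemma 6.1, applied on the range of each $Q_j$, gives
$$\|\tilde G_{m,n}-\Phi_{m,n}\|\le Ke^{-\alpha\beta_{m+1}},\qquad
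\|\tilde G_{m,n}Q_j\|\le K\prod_{k=m+1}^n(1-ce^{-d_j\beta_k}). \tag{17}$$
Summing the increments of $k\mapsto G_{m,k}J_{k+1}^{-1}\tilde G_{k,n}$ gives
$$G_{m,n}J_{n+1}^{-1}=J_{m+1}^{-1}\tilde G_{m,n}+\sum_{k=m+1}^nG_{m,k}\,(J_{k+1}^{-1}-J_k^{-1})\,\tilde G_{k,n}. \tag{18}$$
The matrices $G$ and $\tilde G$ are bounded, and (1) applies to the entries of $J_\beta^{-1}$. This proves (14).

Multiply (18) on the right by $Q_jJ_{n+1}$. The left side becomes $G_{m,n}Q_j(\beta_{n+1})$. By (17) and telescoping,
$$\sum_{n\ge k}e^{-d_j\beta_{n+1}}\|\tilde G_{k,n}Q_j\|\le K\qquad(k\ge m).$$
Together with (1), this proves (15).

If $D\ne E$, then (2) gives $\|\Phi_{m,n}\|\le Ke^{-c\theta_{H(D)}(m,n)}$. By (14), $\|G_{m,n}\|\le1/2$ once this clock exceeds a fixed constant. Submultiplicativity gives (16). ∎

Apply (14) to a constant schedule with $n-m=\lfloor te^{d_j\beta}\rfloor$ and let $\beta\to\infty$. This shows that $S_j(t)$ is substochastic. So are $\Pi_j=\lim_{t\to\infty}S_j(t)$ and $W$.

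*Proof of Lemma 1.6.* The classes of $W$ are partially ordered, so some dominant class cannot be reached from another. Take $w$ in it. This suffices if $p_\infty$ has a positive diagonal on $D$.

Suppose $H(D)>0$. Then $W$ has positive spectral radius, so its column $w$ is not zero. We have $W=W\Pi_j=\Pi_jW$ for $j<r$, and also for $j=r$ if $D=E$. For these $j$, the column $w$ of $\Pi_j$ is not zero. Lemma 6.2(1) gives
$$\Pi_j(w,w)>0\qquad(j<r,\ \text{and } j=r\text{ if }D=E). \tag{19}$$
For $1\le j\le r$ we have $S_j(0)=\Pi_{j-1}$ and $S_j(t)(w,w)\ge S_j(t/k)(w,w)^k$. By continuity,
$$S_j(t)(w,w)>0\qquad(t\ge0). \tag{20}$$
In particular $W(w,w)>0$.

Since $\Pi_0(w,w)>0$, the state $w$ lies in a closed class of $p_\infty$ contained in $D$. This class contains a state $w'$ with $p_\infty(w',w')>0$, and both $\Pi_0(w,w')$ and $\Pi_0(w',w)$ are positive. From $W=W\Pi_0=\Pi_0W$ we get $W(w,w')>0$ and $W(w',w)>0$. So $w'$ is in the class of $w$ and is a pivot. ∎

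Now let $w$ be any pivot of $D$. The argument above shows that (19) and (20) hold for $w$. Moreover (20) holds for $j=0$, because $p_\infty(w,w)>0$. Write $H=H(D)$, let $e^{-\omega}\in(0,1]$ be the spectral radius of $W$, and put
$$\Phi^\sharp_{m,n}=e^{\omega\theta_H(m,n)}\Phi_{m,n},\qquad G^\sharp_{m,n}=e^{\omega\theta_H(m,n)}G_{m,n}.$$
If $D=E$, then $\omega=0$.

**Lemma 4.2.** *For all $n\ge m$ and $x\in D$,*
$$\Phi^\sharp_{m,n}(w,w)\ge c,\qquad|\Phi^\sharp_{m,n}(x,w)|\le K,\qquad\|\Phi^\sharp_{m,n}\|\le K(1+\theta_H(m,n))^N .$$

*Proof.* Put $S^\sharp(t)=e^{\omega t}S_r(t)$. If $D\ne E$, then $S_r(t)=S_r(t-\lfloor t\rfloor)W^{\lfloor t\rfloor}$. Lemma 6.2(2) and (20) give
$$S^\sharp(t)(w,w)\ge c,\qquad S^\sharp(t)(x,w)\le K,\qquad\|S^\sharp(t)\|\le K(1+t)^N .$$
If $D=E$, then $S^\sharp(t)$ is substochastic, and $S^\sharp(t)(w,w)\ge c$ by (19) and (20). For the same reason $S_j(t)(w,w)\ge c$ for $j<r$, in either case. If $r=0$, the lemma is proved.

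Suppose $r\ge1$. Write $t_j=\theta_{d_j}(m,n)$ and $R=\exp\bigl(\tfrac12\beta_{m+1}\min_{j<r}(d_{j+1}-d_j)\bigr)$. Then $t_j\ge R^2t_{j+1}$. For large $\beta_0$, formula (2) therefore gives
$$\Phi^\sharp_{m,n}=S^\sharp(t_r)+O\Bigl(\sum_{j<r}e^{-ct_j}\Bigr).$$
This proves the two upper bounds. It also proves the lower bound if $t_j>R$ for all $j<r$.

Otherwise let $j<r$ be the first index with $t_j\le R$. Then $t_i>R$ for $i<j$ and $t_i\le1/R$ for $i>j$. Hence $\Phi_{m,n}=S_j(t_j)+O(1/R)$, and the lower bound follows since $\omega\ge0$. ∎

The next lemma turns (14) into a relative estimate for the returns to a pivot.

**Lemma 4.3.** *For all $n\ge m$,*
$$\Bigl|\ln\frac{G_{m,n}(w,w)}{\Phi_{m,n}(w,w)}\Bigr|\le e^{-\alpha\beta_{m+1}}+\theta_{H+\alpha}(m,n).$$

*Proof.* If $D=E$, this follows from (14) and Lemma 4.2. Suppose $D\ne E$ and $n>m$. Let $\gamma$ be the exponent in (14) divided by $N+1$, and put
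$$\varepsilon=\varepsilon(m,n)=e^{-\gamma\beta_{m+1}}+\theta_{H+\gamma}(m,n).$$
It suffices to bound the logarithm by $K\varepsilon$.

Choose $m=t_0<\dots<t_s=n$ so that $\theta_H(t_{i-1},t_i)\le2$ for all $i$, and $\theta_H(t_{i-1},t_i)\ge1$ for $i<s$. The numbers $u_i=\exp(-\gamma\beta_{t_{i-1}+1})$ are non-increasing, and $u_{i+1}\le\theta_{H+\gamma}(t_{i-1},t_i)$. Hence $\sum_iu_i\le\varepsilon$. By (14),
$$G^\sharp_{t_{i-1},t_i}=\Phi^\sharp_{t_{i-1},t_i}+\Delta_i,\qquad\|\Delta_i\|\le Ku_i^{N+1}.$$
For $0\le i'<i$, Lemma 4.2 and the monotonicity of $(u_i)$ give
$$\|\Phi^\sharp_{t_{i'},t_{i-1}}\Delta_i\|\le K(i-i')^Nu_i^{N+1}\le Ku_i(u_{i'+1}+\dots+u_i)^N\le K\,N!\,u_i\,e^{u_{i'+1}+\dots+u_i}.$$

Expand the product of the $G^\sharp_{t_{i-1},t_i}$. The term containing exactly $\Delta_{i_1},\dots,\Delta_{i_l}$ is a product of $l$ factors of the type just estimated, followed by $\Phi^\sharp_{t_{i_l},n}$. The column $w$ of this last matrix is bounded. Summing over the non-empty sets of indices, we get
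$$|G^\sharp_{m,n}(w,w)-\Phi^\sharp_{m,n}(w,w)|\le Ke^{\varepsilon}\Bigl(\prod_i(1+Ku_i)-1\Bigr).$$
Since $\Phi^\sharp_{m,n}(w,w)\ge c$, the ratio in the lemma differs from $1$ by at most $K\varepsilon e^{K\varepsilon}$. So it is always at most $e^{2K\varepsilon}$. Moreover there is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the ratio is at least $1/2$ and its logarithm is $O(\varepsilon)$.

It remains to prove the lower bound when $\varepsilon>\varepsilon_0$. We may assume $e^{-\gamma\beta_0}\le\varepsilon_0/4$. Cut $[m,n]$ into at most $1+4\varepsilon/\varepsilon_0\le K\varepsilon$ intervals, on each of which $\theta_{H+\gamma}\le\varepsilon_0/2$. On each of them the preceding case gives $G^\sharp(w,w)\ge c/2$. Forcing a visit to $w$ at each cut, we obtain $G^\sharp_{m,n}(w,w)\ge e^{-K\varepsilon}$. Since $\Phi^\sharp_{m,n}(w,w)$ is bounded and $\varepsilon>\varepsilon_0$, this is the required bound. ∎

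## 5. PROOFS OF THE MAIN ESTIMATES

### 5.1. Proof of Theorem 2.3

We may assume $n>m$. Write $\mathbb P=\mathbb P_{x,m}$ and $B=\{X_n=z,\ \tau_D>n\}$.

*Step 1: the error along one trajectory.* The *pieces* of a skeleton are the intervals attached to its letters of positive rank, and the intervals formed by its maximal runs of letters in $D_0$. There are at most $2^{N+1}$ pieces. A piece has type $i$ if its letters have rank $i$. During such a piece the trajectory stays in $D_i$.

Compare the term of a skeleton in (4) with its probability, given by Proposition 2.2. By Lemmas 4.2 and 4.3, they are both zero or both positive. The same is therefore true of $\Psi$ and $G$. Assume $G>0$.

Apply Lemma 4.3 to the pieces of positive type. Apply $|\ln(\bar p_\beta/p_\beta)|\le e^{-\alpha\beta}$ to the steps between pieces and to the steps inside pieces of type $0$, recalling that $H(D_0)=0$. The logarithm of the ratio of the two terms is then bounded in absolute value by $Ke^{-\alpha\beta_{m+1}}+Z$, where
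$$Z=\sum_{i}\ \sum_{\text{pieces }[s,t]\text{ of type }i}\theta_{H(D_i)+\alpha}(s,t).$$
We keep this $\alpha$ fixed until Step 4. Now $\Psi/G$ is the conditional expectation of that ratio given $B$, and $\mathbb E[e^{-Z}\mid B]\ge1/\mathbb E[e^Z\mid B]$. Hence
$$|\ln(\Psi/G)|\le Ke^{-\alpha\beta_{m+1}}+\ln\mathbb E[e^Z\mid B]. \tag{21}$$

*Step 2: splitting by temperature.* The pieces depend on the future of the trajectory. We bound $Z$ by a sum of variables, each known by the time the chain leaves a given range of temperatures.

For integers $l\ge0$ put
$$b_l=\beta_{m+1}+l,\qquad k_l=\max\{k\le n:\beta_k<b_l+1\}.$$
Let $A=D$ if $D\ne E$, and $A=E\setminus\{w_\rho\}$ if $D=E$. Let $Y_l$ be the maximum of $\theta_{H(D_i)}(s,t)$ over the $i$ with $\emptyset\ne D_i\subset A$ and the times $m\le s\le t\le k_l$ such that:

- $X$ stays in $D_i$ during $[s,t]$;
- $X$ stays in $A$ during $[m,s]$, or stays in $A$ during $[s,k_l]$.

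An empty maximum is zero. The variable $Y_l$ depends only on $X_m,\dots,X_{k_l}$.

If $D=E$, the piece of $w_\rho$ contributes nothing to $Z$. Each other piece has no visit to $w_\rho$ before it, or none after it. If $D\neq E$, the whole trajectory stays in $A$ on $B$. In both cases, sort the terms of each clock according to the interval $[b_l,b_l+1)$ containing $\beta_k$. This gives, on $B$,
$$Z\le2^{N+1}\sum_{l\ge0}e^{-\alpha b_l}Y_l .$$

Fix $i$ and $s$. By (16), the probability of staying in $D_i$ from time $s$ until its clock exceeds $u$ is at most $Ke^{-cu}$. The second condition above is also controlled by (16), since $A\ne E$. The probability of an intersection is at most the geometric mean of the two probabilities. Hence
$$\mathbb P(Y_l>u)\le Ke^{-cu}\sum_{s=m}^{k_l}\bigl(e^{-c\theta_{H(A)}(m,s)}+e^{-c\theta_{H(A)}(s,k_l)}\bigr)\le Ke^{-cu}e^{H(A)b_l}.$$
For the last inequality, note that each step up to time $k_l$ adds at least $e^{-H(A)(b_l+1)}$ to the clock. Lowering $c$, we obtain $\mathbb E\,e^{cY_l}\le e^{Kb_l}$.

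*Step 3: conditioning on $B$.* Let $F\ge0$ depend only on $X_m,\dots,X_{k_l}$. We claim that $\mathbb E[F\mid B]\le e^{R_l}\mathbb EF$ for each of the two choices
$$e^{-R_l}=G,\qquad e^{-R_l}=\min\{G^D_{m,k_l}(x,v):G^D_{m,k_l}(x,v)>0\}.$$
The first is immediate. For the second, sum over the $v$ with $G^D_{m,k_l}(x,v)>0$ and use the Markov property:
$$\mathbb E[F;B]\le\mathbb EF\sum_vG^D_{k_l,n}(v,z)\le e^{R_l}\,\mathbb EF\sum_vG^D_{m,k_l}(x,v)G^D_{k_l,n}(v,z)=e^{R_l}G\,\mathbb EF .$$

The weights $a_l=2^{N+1}e^{-\alpha b_l}/c$ have sum at most one for large $\beta_0$. Hölder's inequality gives $\mathbb E[e^Z\mid B]\le\prod_l\mathbb E[e^{cY_l}\mid B]^{a_l}$. Therefore
$$\ln\mathbb E[e^Z\mid B]\le K\sum_{l\ge0}e^{-\alpha b_l}(b_l+R_l). \tag{22}$$

*Step 4: conclusion.* With the first choice of $R_l$, the right side of (22) is at most $Ke^{-\alpha\beta_{m+1}}(\beta_{m+1}+\ln(1/G))$. Together with (21), this gives (5) after lowering $\alpha$.

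Suppose now that $D$ is connected. If $H(D)=0$, all non-empty $D_i$ have depth zero. Then $Z\le\theta_\alpha(m,n)$, and (6) follows from (21).

If $H(D)>0$, let $w$ be a pivot of $D$. We claim that, for $k>m$, every positive entry of $G^D_{m,k}$ is at least
$$\exp\bigl(-K\beta_k-K\theta_{H(D)}(m,k)\bigr).$$
Each possible step between times $m$ and $k$ has probability at least $e^{-K\beta_k}$. This proves the claim when $k-m\le2N$. Otherwise, go from the initial state to $w$ in fewer than $N$ steps, and from $w$ to the final state in fewer than $N$ steps, inside $D$. On the interval $[s,t]$ in between, Lemmas 4.2 and 4.3 give $G^D_{s,t}(w,w)\ge c\,e^{-K\theta_{H(D)}(s,t)}$. The claim follows.

The second choice of $R_l$ thus satisfies $R_l\le K(b_l+\theta_{H(D)}(m,k_l))$. Finally,
$$\sum_le^{-\alpha b_l}\theta_{H(D)}(m,k_l)=\sum_{k=m+1}^ne^{-H(D)\beta_k}\sum_{l:\,b_l+1>\beta_k}e^{-\alpha b_l}\le K\theta_{H(D)+\alpha}(m,n).$$
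With (21) and (22), this gives (6) after lowering $\alpha$. The case $D=E$ is (7). ∎

### 5.2. Proof of Theorem 2.4

We use the notation of Section 4 with $D=C$.

*The principal eigenvector.* Since $g_\beta(x,z)=\mathbb P_x^\beta(T_z<\tau)\,g_\beta(z,z)$, each column of $g_\beta$ is constant up to a factor $1+O(\delta)$. The probability of returning to $z$ before $\tau$ is at least $(1-\delta)^2$, as one sees by going through another state of $C$. Hence $g_\beta(z,z)\to\infty$.

By (13), it follows that $r\ge1$ and that the range of $Q_r$ consists of the constant functions. Every eigenvalue $\xi$ of $L_\beta$ satisfies $|1+\xi|\le1-\lambda_\beta$, hence $|\xi|\ge\lambda_\beta$. So $-\lambda_\beta$ is the unique eigenvalue of exponent $d_r$, and
$$Q_r(\beta)f=(\nu_\beta f)\,h_\beta,\qquad h_\beta=Q_r(\beta)\mathbf 1\longrightarrow\mathbf 1 .$$

Consequently $\hat p_\beta$ has the same leading part as $P_\beta$. It is tame and irreducible. Its limit is stochastic and is the restriction of $p_\infty$, so its closed classes are closed classes of $p_\infty$. Thus $(\hat p_\beta)$ is admissible.

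Since $Q_r(\beta)(\mathbf 1-h_\beta)=0$, (13) gives $\lambda_\beta g_\beta(\mathbf 1-h_\beta)=o(\|\mathbf 1-h_\beta\|)$. Hence
$$\lambda_\beta\mathbb E_x^\beta\tau=\lambda_\beta g_\beta\mathbf 1(x)=h_\beta(x)+o(\|\mathbf 1-h_\beta\|).$$
Since $\nu_\beta h_\beta=1$, we have $\|\mathbf 1-h_\beta\|\le\operatorname{osc}h_\beta\le2\|\mathbf 1-h_\beta\|$. Therefore
$$\eta(\beta)\asymp\|\mathbf 1-h_\beta\|\asymp\operatorname{osc}h_\beta . \tag{23}$$
These three quantities may vanish together.

*Parts 1 and 2.* Consider a possible trajectory $x_m,\dots,x_n$ in $C$, with $n>m$. The ratio of its probabilities under $\mathbb P_{x,m}$ and $\hat{\mathbb P}_{x,m}$ is
$$\Lambda_{m,n}\,\frac{h_{\beta_{m+1}}(x_m)}{h_{\beta_n}(x_n)}\prod_{k=m+1}^{n-1}\frac{h_{\beta_{k+1}}(x_k)}{h_{\beta_k}(x_k)} .$$
By (1) and (23), $\sum_{k>m}\|h_{\beta_{k+1}}-h_{\beta_k}\|\le K\eta(\beta_{m+1})$. The ratio is thus $\Lambda_{m,n}(1+O(\eta(\beta_{m+1})))$, which proves (8). Formulas (9) and (10) follow from (8), from (3), and from (7) applied to $(\hat p_\beta)$.

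*Part 3.* Fix $y$, and let $f_\beta=p_\beta(\cdot,y)$ on $C$. Then $f_\beta=-L_\beta u_{\beta,y}$, and
$$\pi_\beta:=\nu_\beta u_{\beta,y}=\lambda_\beta(y)/\lambda_\beta .$$
By (23), $\|u_{\beta,y}-\pi_\beta h_\beta\|\le K\Gamma_y(\beta)$. For $j<r$ we have $Q_j(\beta)h_\beta=0$, so
$$\|Q_j(\beta)f_\beta\|=\|L_\beta Q_j(\beta)(u_{\beta,y}-\pi_\beta h_\beta)\|\le Ke^{-d_j\beta}\Gamma_y(\beta). \tag{24}$$

Decomposing $f_{\beta_n}$ along the spectral projections gives
$$\mathbb P_{x,m}(\tau=n,X_\tau=y)=\lambda_{\beta_n}(y)\,G_{m,n-1}h_{\beta_n}(x)+\sum_{j<r}G_{m,n-1}Q_j(\beta_n)\bigl(Q_j(\beta_n)f_{\beta_n}\bigr)(x).$$
By (15) and (24), the absolute values of the terms with $j<r$ have a sum over $n$ of at most $K\Gamma_y(\beta_{m+1})$.

By (8) and (23), the first term is $\Lambda_{m,n-1}\lambda_{\beta_n}(y)(1+O(\eta(\beta_{m+1})))$. The sum of its errors is at most
$$K\eta(\beta_{m+1})\sum_{n>m}\Lambda_{m,n-1}\lambda_{\beta_n}\pi_{\beta_n}\le K\eta(\beta_{m+1})\sup_{n>m}\|u_{\beta_n,y}\|\le 2K\,\Gamma_y(\beta_{m+1}).$$
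This proves (11). Sum over $y$ and use $\sum_y\Gamma_y\le N\Gamma$. Both laws have total mass one, so the same bound controls the difference of the masses given to $\tau=\infty$.

*Part 4.* The events $\{X_\tau=y\}$ show that the largest distance between two exit laws is at least $c\sum_y\operatorname{osc}u_{\beta,y}$. Next, use the bounded test function $(1+\lambda_\beta)^{-\tau}$. Dropping the index $\beta$, we have
$$\mathbb E_x(1+\lambda)^{-\tau}=(\lambda-L)^{-1}(-L\mathbf 1)(x)=1-\tfrac12h(x)-\lambda(\lambda-L)^{-1}(\mathbf 1-h)(x).$$
The last vector equals $(\lambda-L)^{-1}(-L)\,\lambda g(\mathbf 1-h)$. Since $\|(\lambda-L)^{-1}L\|\le2$, it is $o(\|\mathbf 1-h\|)$. By (23), the oscillation in $x$ of the left side is at least $c\,\eta(\beta)$. The two lower bounds together give $c\,\Gamma(\beta)$. ∎

## CONCLUSION

For an admissible family and any monotone schedule started at low temperature, the leading terms of the transition probabilities determine every entry of the law of the chain, at every time, up to an exponentially small relative error. For the exit from a cycle, the worst total variation error of the quasi-stationary approximation is already reached, up to a constant factor, at constant temperature.

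Our constants depend on the model, and we have not tracked their growth with the size of $E$. The order $\Gamma$ in Theorem 2.4 is optimal, but we make no such claim for the exponent $\alpha$ in the pointwise estimates.

## 6. APPENDIX

### 6.1. Products of stable matrices

**Lemma 6.1.** *Let $A$ be a square matrix, and suppose $\|B_k-A\|\le\varepsilon$ for all $k$. Assume one of the following:*

- *the eigenvalues of $A$ have negative real parts, $0<s_k\le\varepsilon$, and $F_k=e^{s_kA}$;*
- *$I+A$ has spectral radius less than one, $s_k=1$, and $F_k=I+A$.*

*There are $c\in(0,1)$ and $K$, depending only on $A$, such that for small enough $\varepsilon$ and every $n$,*
$$\Bigl\|\prod_{k=1}^n(I+s_kB_k)\Bigr\|\le K\prod_{k=1}^n(1-cs_k),\qquad\Bigl\|\prod_{k=1}^n(I+s_kB_k)-\prod_{k=1}^nF_k\Bigr\|\le K\varepsilon .$$

*Proof.* In the first case use the Euclidean norm $|v|^2=\int_0^\infty\|e^{tA}v\|_2^2\,dt$. It satisfies $2\langle Av,v\rangle=-\|v\|_2^2$. In the second case use a norm for which $I+A$ is a strict contraction.

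In both cases, for small $\varepsilon$, the matrices $I+s_kB_k$ and $F_k$ have norm at most $1-cs_k$, and they differ by at most $K\varepsilon s_k$. The first bound follows. Telescoping bounds the difference of the products by
$$K\varepsilon\sum_ks_k\prod_{l>k}(1-cs_l)\le K\varepsilon/c. \qquad ∎$$

### 6.2. Non-negative matrices

**Lemma 6.2.**

1. *If $\Pi$ is substochastic, $\Pi^2=\Pi$, and $\Pi(x,w)>0$ for some $x$, then $\Pi(w,w)>0$.*
2. *Let $W\ge0$ have size at most $N$ and spectral radius $e^{-\omega}>0$. Suppose that $W(w,w)>0$, and that $w$ belongs to a dominant class which cannot be reached from another one. Then, with constants depending on $W$, for all $k\ge0$ and all $x$,*
$$e^{\omega k}W^k(w,w)\ge c,\qquad e^{\omega k}W^k(x,w)\le K,\qquad e^{\omega k}\|W^k\|\le K(1+k)^N .$$

*Proof.* 1. The expected number of visits to $w$ from $x$ is $\sum_k\Pi^k(x,w)=\infty$. So it is also infinite from $w$, and $\Pi(w,w)>0$.

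2. The restriction of $W$ to the class of $w$ is primitive. By Perron–Frobenius theory [19], the positive sequence $e^{\omega k}W^k(w,w)$ has a positive limit.

For the second bound, restrict $W$ to the states which lead to $w$. This does not change the non-zero entries $W^k(x,w)$. The restricted matrix has only one dominant class, so its eigenvalues of modulus $e^{-\omega}$ are algebraically simple. Its powers are therefore $O(e^{-\omega k})$. The last bound follows from the Jordan form. ∎

## REFERENCES

[1] S. Anily and A. Federgruen, Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods, *Oper. Res.*, Vol. 35, 1987, pp. 867–874.

[2] Z. Benzaid and D. A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, *Stud. Appl. Math.*, Vol. 77, 1987, pp. 195–221.

[3] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, Metastability and low lying spectra in reversible Markov chains, *Comm. Math. Phys.*, Vol. 228, 2002, pp. 219–255.

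[4] O. Catoni, Sharp large deviations estimates for simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 27, 1991, pp. 291–383.

[5] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.*, Vol. 20, 1992, pp. 1109–1146.

[6] O. Catoni, Simulated annealing algorithms and Markov chains with rare transitions, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., Vol. 1709, Springer, 1999, pp. 69–119.

[7] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, *SIAM J. Algebraic Discrete Methods*, Vol. 3, 1982, pp. 319–329.

[8] T.-S. Chiang and Y. Chow, A limit theorem for a class of inhomogeneous Markov processes, *Ann. Probab.*, Vol. 17, 1989, pp. 1483–1502.

[9] T.-S. Chiang and Y. Chow, On the problem of exit from cycles for simulated annealing processes: a backward equation approach, *Ann. Appl. Probab.*, Vol. 8, 1998, pp. 896–916.

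[10] M. Coderch, A. S. Willsky, S. S. Sastry and D. A. Castañon, Hierarchical aggregation of singularly perturbed finite state Markov processes, *Stochastics*, Vol. 8, 1983, pp. 259–289.

[11] M. Freidlin and L. Koralov, Metastable distributions of Markov chains with rare transitions, *J. Stat. Phys.*, Vol. 167, 2017; arXiv:1607.07866.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[13] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.*, Vol. 13, 1988, pp. 311–329.

[14] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[15] C. Landim and T. Xu, Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction, *ALEA*, Vol. 13, 2016; arXiv:1512.06597.

[16] L. Miclo, Sur les problèmes de sortie discrets inhomogènes, *Ann. Appl. Probab.*, Vol. 6, 1996, pp. 1112–1156.

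[17] C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic*, Vol. 68, 1994, pp. 79–94.

[18] C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, *Numer. Math.*, Vol. 65, 1993, pp. 109–120.

[19] E. Seneta, *Non-negative Matrices and Markov Chains*, second edition, Springer, 1981.

[20] A. Trouvé, Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 32, 1996, pp. 299–348.
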